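# Weighted least squares formulations with an integer-order boundary norm: a sharp criterion for error control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares formulations behind extended Galerkin neural networks require a fractional norm on the boundary, which is replaced by the $H^1$ norm in computations. We determine when this replacement can be made exact by changing the interior weight. The main results are (1) continuous and coercive formulations of the Poisson and Stokes problems on Lipschitz polygons and polytopes that use only local integrals and no corner weights, and (2) an explicit geometric quantity that determines both stability constants on an arbitrary Lipschitz domain. For polytopes with $N$ faces and bounded Lipschitz character this quantity is $O(\log N)$, and the bound is attained. Its finiteness also characterizes the Lipschitz domains on which the Dirichlet problem has endpoint $H^{3/2}$ regularity. For $C^{1,\omega}$ domains the exact threshold is $\omega(t)=O(|\log t|^{-1/2})$.

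## 1. Introduction

Neural networks are commonly trained to solve boundary value problems by minimizing a residual [23]. The residual is equivalent to the error only if its interior and boundary parts are measured in compatible norms. For instance, the usual $L^2$ boundary penalty controls the error in $H^{1/2}(\Omega)$ and in no Sobolev norm of higher order [22, 25].

Ainsworth and Dong [2] showed that the convergence theory and error estimator of Galerkin neural networks [1] carry over to continuous and coercive least squares formulations. For the Poisson and Stokes problems on polygons they use vertex weights $\prod_i r_i^{\beta_i}$ and a weighted $H^{3/2}(\partial\Omega)$ norm. Two difficulties remain. The exponents $\beta_i$ must be tuned to the corners. The fractional norm is impractical, so its order is rounded down in computations. They observe that the $H^1(\partial\Omega)$ penalty works well, although their own example shows that the resulting form is not coercive [2, section 2.2]. This suggests a question: *is there an interior weight for which the $H^1(\partial\Omega)$ penalty is the correct one, and on which domains?*

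Our first purpose is to answer this question. Scaling leaves a single candidate, which for the Poisson equation is

$$\eta(v)^2=\int_\Omega \rho\,|f+\Delta v|^2+\delta\,\|g-v\|_{H^1(\partial\Omega)}^2,\qquad \rho=\operatorname{dist}(\cdot,\partial\Omega).\tag{1.1}$$

We define a number $\mathcal K(\Omega)\in[1,\infty]$ from the mean oscillation of the slope of the boundary. We then prove that the continuity constant of (1.1) is comparable to $1+\delta\mathcal K$, and that the reciprocal of its coercivity constant is comparable to $\mathcal K+1/\delta$. The same holds for Stokes flow. The number $\mathcal K$ is finite on every Lipschitz polygon and polytope.

Existing treatments of the boundary norm use mesh-dependent weights [7], discretized fractional norms [6], or an adversarial network [21]. It is remarked in [21] that norm-equivalent formulations with directly evaluable norms are not available for inhomogeneous essential boundary conditions. Formulation (1.1) is of that kind.

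Our second purpose concerns the regularity theory on which (1.1) rests. Harmonic functions with $H^1(\partial\Omega)$ data belong to $H^{3/2}(\Omega)$ on every Lipschitz domain [10, 15, 24]. For the inhomogeneous problem, however, Jerison and Kenig [16] gave a $C^1$ domain on which the shift from $H^{-1/2}$ to $H^{3/2}$ fails; see also [9]. On a fixed polygon the shift follows from corner asymptotics [12], which could also be used to justify (1.1) there, but without control of the constants. Away from this endpoint, conditions on the boundary are known in terms of Sobolev multipliers [19]. We show that the endpoint shift holds if and only if $\mathcal K(\Omega)<\infty$. To our knowledge, this characterization and its sharp consequences in Section 4 are new.

The proofs use the estimates for homogeneous equations quoted in Theorems 3.1 and 3.4, and the Hardy inequality on trees of Arcozzi, Rochberg and Sawyer [4]. The product of a gradient and a flatness coefficient in Lemma 2.3 has a counterpart in the work of Azzam, Mourgoglou and Villa [5]. The use of sawtooth boundaries to defeat the trace inequality goes back to the counterexample in [16]. Distance-weighted spaces at this endpoint also appear in [3], from which no result is used.

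Section 2 introduces the formulation and proves a trace theorem. Section 3 applies it to the Poisson and Stokes problems. Section 4 evaluates $\mathcal K$ for several classes of domains and treats endpoint regularity. Section 5 concludes.

## 2. Distance-weighted least squares formulations

### 2.1. The basic framework

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with connected boundary, and $\|\cdot\|$ denotes an $L^2$ norm. Define Hilbert spaces $L^2_\rho$, $Y$ and $X$ by

$$\|f\|_\rho^2=\int_\Omega\rho|f|^2,\qquad \|p\|_Y^2=\|p\|^2+\|\nabla p\|_\rho^2,\qquad \|v\|_X^2=\|v\|_{H^1(\Omega)}^2+\|D^2v\|_\rho^2 .$$

The space $C^\infty(\overline\Omega)$ is dense in $X$ [18]. For a bounded differential operator $\mathcal L:\mathcal X\to\mathcal V$ and $\delta>0$, set

$$a_{LS}(u,v)=(\mathcal Lu,\mathcal Lv)_{\mathcal V}+\delta\,(u,v)_{H^1(\partial\Omega)}.\tag{2.1}$$

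The continuity and coercivity constants are

$$\mathcal C_1=\sup_{v\ne0}\frac{a_{LS}(v,v)}{\|v\|_{\mathcal X}^2},\qquad \mathcal C_2=\inf_{v\ne0}\frac{a_{LS}(v,v)}{\|v\|_{\mathcal X}^2}.$$

A norm is taken to be $+\infty$ on functions outside the corresponding space.

The weight $\rho$ and the boundary order $1$ are both forced. In particular, no choice of vertex weights alone is compatible with an unweighted boundary norm of integer order.

**Proposition 2.1.** *Let $\Omega$ be a polygon and let $r_i$ be the distance to its $i$th vertex. Let $w=\rho^s\prod_i r_i^{2\beta_i}$ with $s>-1$ and $\beta_i\ge0$, and let $k\ge0$ be an integer. Suppose that*

$$\int_\Omega w|\Delta v|^2+\sum_{\text{edges }e}\|v\|_{H^k(e)}^2\qquad\text{and}\qquad \|v\|_{H^1(\Omega)}^2+\int_\Omega w|D^2v|^2$$

*are equivalent on $C^\infty(\overline\Omega)$. Then $k=1$, $s=1$ and every $\beta_i=0$.*

*Proof.* The equivalence extends to complex-valued functions. Take the harmonic function $v=\epsilon^J(z-z_\epsilon)^{-J}$, where $J$ is a large fixed integer and $z_\epsilon$ lies on the exterior normal at the midpoint of an edge, at distance $\epsilon$. As $\epsilon\to0$, the two expressions have exact orders $\epsilon^{1-2k}$ and $1+\epsilon^{s-2}$. Hence $k\ge1$ and $s=3-2k$. Since $s>-1$, this gives $k=s=1$.

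Now place $z_\epsilon$ on the exterior bisector at the $i$th vertex. The orders become $\epsilon^{-1}$ and $1+\epsilon^{2\beta_i-1}$, so $\beta_i=0$. ∎

### 2.2. A geometric constant

Put $m=d-1$ and $Q_0=[0,1)^m$. A *chart* consists of coordinates $(x,y)\in\mathbb R^m\times\mathbb R$, obtained by a rigid motion and a dilation, and an $L$-Lipschitz function $\gamma$. With $M=1+L\sqrt m$, we require that

$$(x,\gamma(x)+t)\in\Omega\iff t>0\qquad\text{for }x\in(-2,3)^m,\ |t|<8M.$$

We use $(x,t)$ as flattened coordinates. This change of variables is bi-Lipschitz and preserves volume.

Fix finitely many charts whose graphs over $Q_0$ cover $\partial\Omega$. The *Lipschitz character* consists of $d$, $L$, the diameter of $\Omega$, the number of charts, and bounds for their dilation factors. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on these data. We have $\rho\asymp t$ for $x\in[-1,2]^m$ and $0<t<4M$.

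In a chart, let $\mathcal D=\bigcup_{k\ge0}\mathcal D_k$ be the dyadic subcubes of $Q_0$, where $Q\in\mathcal D_k$ has side $\ell_Q=2^{-k}$. Write $\langle\cdot\rangle_Q$ for the mean over $Q$, put $b=\nabla\gamma$, and define

$$V(Q)=\int_Q|b-\langle b\rangle_Q|^2\,dx,\qquad \kappa(\gamma)=\sup_{Q:\,V(Q)>0}\ \frac1{V(Q)}\sum_{R\subseteq Q}\frac{V(R)^2}{|R|}.\tag{2.2}$$

Here $Q$ and $R$ range over $\mathcal D$, and an empty supremum is zero. Finally, let

$$\mathcal K=\mathcal K(\Omega)=1+\max_{\text{charts}}\kappa(\gamma).$$

Theorem 2.4 will show that changing the charts changes $\mathcal K$ by at most a constant factor.

We use the martingale differences

$$\mathbb D_Q\phi=\sum_{Q'\text{ child of }Q}\big(\langle\phi\rangle_{Q'}-\langle\phi\rangle_Q\big)\mathbf 1_{Q'},$$

and put $\mu_Q=\|\mathbb D_Qb\|^2$. By orthogonality, $V(Q)=\sum_{R\subseteq Q}\mu_R$. The next lemma is a case of the tree inequality in [4]. We include its short proof.

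**Lemma 2.2.** *Let $\mathcal H(\gamma)$ be the best constant in*

$$\sum_R\mu_R\Big(\sum_{Q\supseteq R}a_Q\Big)^2\le\mathcal H\sum_Q|Q|\,a_Q^2\qquad(a_Q\ge0).\tag{2.3}$$

*Then $\kappa\le\mathcal H\le4\kappa$.*

*Proof.* For a sequence $c_R\ge0$, let $[c]_Q=V(Q)^{-1}\sum_{R\subseteq Q}\mu_Rc_R$, with $[c]_Q=0$ if $V(Q)=0$. By duality, $\mathcal H$ is also the best constant in

$$\sum_Q\frac{V(Q)^2}{|Q|}[c]_Q^2\le\mathcal H\sum_R\mu_Rc_R^2.$$

Taking $c$ to be the indicator of the subcubes of a fixed cube gives $\kappa\le\mathcal H$.

For the other bound, let $c$ be bounded and put $c_R^*=\max_{Q\supseteq R}[c]_Q$. Summing over the maximal cubes with $[c]_Q>s$ gives

$$\sum_{[c]_Q>s}\frac{V(Q)^2}{|Q|}\le\kappa\sum_{c^*_R>s}\mu_R,\qquad s\sum_{c_R^*>s}\mu_R\le\sum_{c_R^*>s}\mu_Rc_R.$$

Integrating the second inequality in $s$ and applying Cauchy–Schwarz yields $\sum\mu_R(c^*_R)^2\le4\sum\mu_Rc_R^2$. Integrating the first against $2s\,ds$ then gives $\mathcal H\le4\kappa$. ∎

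### 2.3. The trace theorem

The transversal derivative $\partial_yv$ of a function in $X$ need not have boundary values. On a flat boundary this does no harm, but each change of slope turns part of $\partial_yv$ into a tangential derivative. The next lemma shows that this is the only obstruction to an $H^1$ trace.

We shall use Hardy's inequality: if $s>1$ and $\phi$ vanishes for large $t$, then

$$\int_0^\infty t^{s-2}|\phi|^2\,dt\le\frac4{(s-1)^2}\int_0^\infty t^s|\phi'|^2\,dt.\tag{2.4}$$

For $v\in C^\infty(\overline\Omega)$ and a fixed chart, write

$$v_0(x)=v(x,\gamma(x)),\qquad (G,F)(x,t)=(\nabla_xv,\partial_yv)(x,\gamma(x)+t).$$

Let $G_Q$ and $F_Q$ be the means of $G$ and $F$ over $W_Q=Q\times(\ell_Q/2,\ell_Q)$.

**Lemma 2.3.** *For every $v\in C^\infty(\overline\Omega)$,*

$$|\langle\nabla v_0\rangle_{Q_0}|^2+\sum_{Q\in\mathcal D}\big\|\mathbb D_Q\nabla v_0-F_Q\,\mathbb D_Qb\big\|^2\lesssim\|v\|_X^2.$$

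*Proof.* Put $E=\nabla v_0-G_Q-F_Qb$ on $Q$. We claim that

$$\sum_{Q'\text{ child of }Q}|Q'|\,|\langle E\rangle_{Q'}|^2\lesssim\ell_Q^{-1/2}\int_{Q\times(0,\ell_Q)}t^{3/2}|D^2v|^2.\tag{2.5}$$

Both sides scale alike, so assume $\ell_Q=1$. The functions $F$ and $G$ are Lipschitz, and $|\nabla F|+|\nabla G|\lesssim|D^2v|$.

Let $e=F-F_Q$. Differentiate the identity $v_0(x)=v(x,\gamma(x)+t)-\int_0^tF(x,s)\,ds$ in $x$ and integrate over $Q'$. The divergence theorem gives

$$\int_{Q'}E\,dx=\int_{Q'}\big(G-G_Q+eb\big)(x,t)\,dx-\int_0^t\!\int_{\partial Q'}e(x,s)\,\nu\,dS\,ds,$$

where $\nu$ is the outer normal of $Q'$. Average this over $t\in(1/2,1)$. By the Poincaré inequality, the first term on the right is bounded by $C\|D^2v\|_{L^2(W_Q)}$.

For the second term, the multiplicative trace inequality on a cube gives, for $0<s<1$,

$$\|e(\cdot,s)\|^2_{L^2(\partial Q')}\lesssim s^{-1}\|e(\cdot,s)\|_{L^2(Q)}^2+s\|\nabla_xe(\cdot,s)\|_{L^2(Q)}^2.$$

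Since $s^{-1/2}$ is integrable on $(0,1)$, Cauchy–Schwarz yields

$$\Big(\int_0^1\!\int_{\partial Q'}|e|\Big)^2\lesssim\int_{Q\times(0,1)}\big(s^{-1/2}e^2+s^{3/2}|\nabla e|^2\big).$$

Apply (2.4) with exponent $3/2$ to $e$ times a cutoff in $s$ that equals $1$ on $(0,1/2)$ and vanishes near $1$. This bounds $\int s^{-1/2}e^2$ by a multiple of $\int s^{3/2}|\nabla e|^2+\int_{W_Q}e^2$. The last integral is controlled by the Poincaré inequality, because $e$ has mean zero on $W_Q$. This proves (2.5).

The left side of (2.5) equals

$$\|\mathbb D_Q\nabla v_0-F_Q\mathbb D_Qb\|^2+|Q||\langle E\rangle_Q|^2.$$

Sum over $Q$. For fixed $t$, the sum of $\ell^{-1/2}t^{3/2}$ over dyadic $\ell>t$ is at most $Ct$, so the right sides add up to at most $C\|v\|_X^2$. Finally, $|G_{Q_0}|+|F_{Q_0}|\lesssim\|\nabla v\|$, which gives the bound on $\langle\nabla v_0\rangle_{Q_0}$. ∎

**Theorem 2.4.** *The trace constant*

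$$T(\Omega)=\sup_{0\ne v\in X}\frac{\|v\|_{H^1(\partial\Omega)}^2}{\|v\|_X^2}$$

*satisfies $T(\Omega)\asymp\mathcal K(\Omega)$. In particular, one is finite if and only if the other is.*

*Proof.* By density and weak lower semicontinuity, the supremum may be taken over $C^\infty(\overline\Omega)$. Lemma 2.3 and the orthogonality of the $\mathbb D_Q$ give, in each chart,

$$\Big|\,\|\nabla v_0\|_{L^2(Q_0)}-\Big(\sum_R\mu_RF_R^2\Big)^{1/2}\Big|\lesssim\|v\|_X.\tag{2.6}$$

*Upper bound.* Let $a_{Q_0}=|F_{Q_0}|$. For any other cube let $a_Q=|F_Q-F_{\widehat Q}|$, where $\widehat Q$ is the parent of $Q$. The Poincaré inequality gives

$$|Q|a_Q^2\lesssim\int_{\widehat Q\times(\ell_Q/2,\,2\ell_Q)}t|\nabla F|^2.$$

These boxes have bounded overlap, so $\sum|Q|a_Q^2\lesssim\|v\|_X^2$. Since $|F_R|\le\sum_{Q\supseteq R}a_Q$, Lemma 2.2 and (2.6) give

$$\|\nabla v_0\|_{L^2(Q_0)}^2\lesssim(1+\kappa)\|v\|_X^2.$$

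Summing over the charts and adding the $L^2$ trace inequality yields $T\lesssim\mathcal K$.

*Lower bound.* Fix a chart and a finitely supported sequence $a_Q\ge0$. Choose $0\le\phi\in C_c^\infty((-1,1)^m)$ with $\phi=1$ on $[-\frac12,\frac12]^m$. Choose a smooth nondecreasing function $\Theta$ with $\Theta'=1$ on $[-M,M]$ and $\Theta=0$ on $[M+1,\infty)$. With $x_Q$ the center of $Q$, set

$$v(x,y)=\sum_Qa_Q\,\ell_Q\;\phi\Big(\frac{x-x_Q}{\ell_Q}\Big)\,\Theta\Big(\frac{y-\gamma(x_Q)}{\ell_Q}\Big).$$

For $t>0$, the term indexed by $Q$ vanishes outside $B_Q=2Q\times(0,2M\ell_Q)$. Thus $v$ extends by zero to an element of $C^\infty(\overline\Omega)$.

The Hessian of that term is bounded by $Ca_Q/\ell_Q$. A point $(x,t)$ lies in boundedly many $B_Q$ of each size, and only in those with $\ell_Q>t/(2M)$. Cauchy–Schwarz therefore gives

$$t|D^2v|^2\lesssim\sum_Qa_Q^2\,\ell_Q^{-1}\mathbf 1_{B_Q}.$$

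Integrating, and using (2.4) with $s=2$ for the lower-order terms, we obtain $\|v\|_X^2\lesssim\sum|Q|a_Q^2$.

Every term of $v$ has a nonnegative $y$-derivative, and this derivative equals $a_Q$ on $W_R$ whenever $R\subseteq Q$. Hence $F_R\ge\sum_{Q\supseteq R}a_Q$. Now (2.6) shows that (2.3) holds with a constant $\lesssim1+T$. Constant functions show that $T\gtrsim1$, so Lemma 2.2 gives $\mathcal K\lesssim T$. ∎

## 3. Applications

### 3.1. Poisson equation

Consider $-\Delta u=f$ in $\Omega$ with $u=g$ on $\partial\Omega$. In (2.1) take $\mathcal L=-\Delta$, $\mathcal X=X$ and $\mathcal V=L^2_\rho$.

#### 3.1.1. Regularity and variational formulation

The following known result combines the solution of the $L^2$ regularity problem with Dahlberg's area integral estimate.

**Theorem 3.1** ([10, 15, 24]; see [16, sections 4–5]). *If $g\in H^1(\partial\Omega)$, then its harmonic extension $h\in H^1(\Omega)$ satisfies*

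$$\|h\|_X\asymp\|h\|_{H^{3/2}(\Omega)}\asymp\|g\|_{H^1(\partial\Omega)}.$$

We also need a particular solution whose norm does not involve $\mathcal K$. Extension by zero is unsuitable, since functions in $L^2_\rho$ need not be integrable.

**Lemma 3.2.** *For every $f\in L^2_\rho$ there is $w\in X$ with $-\Delta w=f$ and $\|w\|_X\lesssim\|f\|_\rho$.*

*Proof.* Split $f$ by a partition of unity. For the part supported away from the boundary, take the Newtonian potential. We may therefore assume that $f$ vanishes outside $(-1,2)^m\times(0,1)$ in one chart.

Let $P(x,t)=-\int_{|t|}^\infty f(x,s)\,ds$. The compactly supported distribution $\partial_yP$ equals $f$ in $\Omega$. Let $Sf$ be its Newtonian potential. Then

$$\|D^2Sf\|\lesssim\|f\|,\qquad \|Sf\|_{H^1(\Omega)}+\|\rho D^2Sf\|\lesssim\|tf\|.\tag{3.1}$$

The first bound holds because $\partial_yP$ is the odd reflection of $f$ when $f\in L^2$. For the second, (2.4) gives $\|P\|\lesssim\|tf\|$, which bounds $Sf$ in $H^1(\Omega)$. Interior estimates on a Whitney covering then give $\|\rho D^2Sf\|\lesssim\|\rho f\|+\|\nabla Sf\|$.

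For $\epsilon>0$, apply the first bound in (3.1) to $f\mathbf 1_{t>\epsilon}$ and the second to $f\mathbf 1_{t<\epsilon}$. This gives

$$\int_{\epsilon\le\rho<2\epsilon}\rho|D^2Sf|^2\lesssim\epsilon\int_{t>\epsilon}|f|^2+\epsilon^{-1}\int_{t<2\epsilon}t^2|f|^2.\tag{3.2}$$

Summing over $\epsilon\in2^{\mathbb Z}$ yields $\|D^2Sf\|_\rho^2\lesssim\int t|f|^2$. Take $w=Sf$. ∎

**Theorem 3.3.** *For every $\delta>0$,*

$$\mathcal C_1\asymp1+\delta\mathcal K,\qquad \frac1{\mathcal C_2}\asymp\mathcal K+\frac1\delta.\tag{3.3}$$

*Thus continuity, coercivity and the condition $\mathcal K<\infty$ are equivalent. When they hold, the weak solution $u$ belongs to $X$ for all $f\in L^2_\rho$ and $g\in H^1(\partial\Omega)$, and the residual (1.1) satisfies*

$$\mathcal C_2\|u-v\|_X^2\le\eta(v)^2\le\mathcal C_1\|u-v\|_X^2\qquad\forall v\in X.\tag{3.4}$$

*Proof.* Clearly $\delta T\le\mathcal C_1\le d+\delta T$. A fixed bump function supported in $\Omega$ shows that $\mathcal C_1\gtrsim1$ and $1/\mathcal C_2\gtrsim1$. The first relation in (3.3) now follows from Theorem 2.4.

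Suppose that $\mathcal K<\infty$, and let $v\in X$. Take $w$ from Lemma 3.2 with $f=-\Delta v$. Then $v-w$ is harmonic, and Theorems 3.1 and 2.4 give

$$\|v\|_X^2\lesssim\|w\|_X^2+\|v-w\|_{H^1(\partial\Omega)}^2\lesssim\mathcal K\|\Delta v\|_\rho^2+\|v\|_{H^1(\partial\Omega)}^2.$$

Hence $1/\mathcal C_2\lesssim\mathcal K+1/\delta$.

Conversely, suppose that $\mathcal C_2>0$. Let $v\in C^\infty(\overline\Omega)$, and let $h$ be the harmonic extension of its trace. Since $v-h$ has zero trace,

$$a_{LS}(v-h,v-h)=\|\Delta v\|_\rho^2\le d\|v\|_X^2.$$

By Theorem 3.1,

$$\|v\|_{H^1(\partial\Omega)}\lesssim\|h\|_X\le\big(1+(d/\mathcal C_2)^{1/2}\big)\|v\|_X.$$

Thus $\mathcal K\asymp T\lesssim1/\mathcal C_2$. Constant functions give $1/\delta\lesssim1/\mathcal C_2$, which completes the proof of (3.3).

Finally, $u$ is the sum of the function $w$ in Lemma 3.2 and the harmonic extension of $g-w\in H^1(\partial\Omega)$. Hence $u\in X$, and (3.4) follows from $\eta(v)^2=a_{LS}(u-v,u-v)$. ∎

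By (3.3), the smallest attainable condition number $\mathcal C_1/\mathcal C_2$ is comparable to $\mathcal K$. The penalty $\delta=1/\mathcal K$ attains this order.

#### 3.1.2. Networks and knowledge-based functions

Single hidden layer tanh networks approximate smooth functions in $C^2(\overline\Omega)$ [14], so they are dense in $X$. When $\mathcal K<\infty$, the convergence theory of [1] and [2, section 2.3] therefore applies to (1.1). For each $\varepsilon\in(0,1)$, sufficiently large widths and parameter bounds give Galerkin iterates with $\eta(u_i)\le\varepsilon^i\eta(u_0)$. By (3.4), $\eta(u_i)$ is a two-sided estimator of the error in $X$, whether or not training has found a maximizer.

At a corner of a polygon, a knowledge-based function $r^\lambda\Psi(\theta)$ with smooth $\Psi$ belongs to $X$ whenever $\operatorname{Re}\lambda>1/2$, because $\rho\le r$. This includes all the exponents $j\pi/\alpha$, $j\ge1$, for every opening angle $\alpha<2\pi$. The same weight thus serves at every corner.

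### 3.2. Stokes flow

Consider

$$-\Delta\mathbf u+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf u=g\quad\text{in }\Omega,\qquad \mathbf u=\mathbf u_D\quad\text{on }\partial\Omega,$$

where $\int_\Omega g=\int_{\partial\Omega}\mathbf u_D\cdot\mathbf n$ and $\mathbf n$ is the outer normal. Let $\mathcal X=X^d\times\{p\in Y:\int_\Omega p=0\}$, and define $a_{LS}$ by

$$a_{LS}\big((\mathbf v,q),(\mathbf v,q)\big)=\|{-\Delta\mathbf v}+\nabla q\|_\rho^2+\|\operatorname{div}\mathbf v\|_Y^2+\delta\|\mathbf v\|_{H^1(\partial\Omega)}^2.\tag{3.5}$$

The counterpart of Theorem 3.1 is also known. It combines the nontangential maximal estimates of [13, 20] with the area integral estimates for the harmonic pressure and the biharmonic velocity [10, 11]; see also [8].

**Theorem 3.4.** *There is a constant $C_S$ with the following property. If $\mathbf h_D\in H^1(\partial\Omega)^d$ has zero flux, then the weak solution $(\mathbf h,q)$ of the homogeneous Stokes system with trace $\mathbf h_D$ and $\int_\Omega q=0$ satisfies*

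$$C_S^{-1}\|\mathbf h_D\|_{H^1(\partial\Omega)}\le\|(\mathbf h,q)\|_{\mathcal X}\le C_S\|\mathbf h_D\|_{H^1(\partial\Omega)}.$$

The constant $C_S$ is finite whether or not $\mathcal K$ is. We do not track its dependence on the domain.

**Lemma 3.5.** *For all $\mathbf f\in(L_\rho^2)^d$ and $g\in Y$ there is $(\mathbf w,q)\in\mathcal X$ with*

$$-\Delta\mathbf w+\nabla q=\mathbf f,\qquad \operatorname{div}\mathbf w=g,\qquad \|(\mathbf w,q)\|_{\mathcal X}\lesssim\|\mathbf f\|_\rho+\|g\|_Y.$$

*Proof.* Localize the data and extend $\mathbf f$ as in Lemma 3.2. Extend $g$ evenly in $t$. Define $(\mathbf w,q)$ by convolution with the fundamental solution of the Stokes system. For data supported in a fixed ball, this is a bounded map from $H^{j-1}\times H^j$ to $H^{j+1}(\Omega)\times H^j(\Omega)$, $j=0,1$.

Put $Z=|D^2\mathbf w|+|\nabla q|$. By (2.4), $\|g\|\le2\|t\partial_tg\|$. Together with interior estimates, this gives

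$$\|Z\|\lesssim\|\mathbf f\|+\|\nabla g\|,\qquad \|\mathbf w\|_{H^1(\Omega)}+\|q\|+\|\rho Z\|\lesssim\|t\mathbf f\|+\|t\nabla g\|.$$

For $\epsilon>0$, split $\mathbf f$ as before and write $g=g^0+g^1$, where

$$g^0(x,t)=g\big(x,\max\{t,2\epsilon-t\}\big).$$

Then $g^1$ vanishes for $t>\epsilon$, and

$$\|\nabla g^0\|^2\lesssim\int_{t>\epsilon}|\nabla g|^2,\qquad \|g^1\|^2+\|t\nabla g^1\|^2\lesssim\int_{t<2\epsilon}t^2|\nabla g|^2.\tag{3.6}$$

Hence (3.2) holds with $Z^2$ in place of $|D^2Sf|^2$ and $|\mathbf f|^2+|\nabla g|^2$ in place of $|f|^2$. Sum over dyadic $\epsilon$, and subtract the mean of $q$. ∎

**Theorem 3.6.** *The form (3.5) satisfies (3.3), with implied constants that may also depend on $C_S$. If $\mathcal K<\infty$, then all compatible data in $(L^2_\rho)^d\times Y\times H^1(\partial\Omega)^d$ give a solution in $\mathcal X$, and the least squares residual satisfies the analogue of (3.4).*

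*Proof.* Repeat the proof of Theorem 3.3, using Theorem 3.4 and Lemma 3.5 in place of Theorem 3.1 and Lemma 3.2. Only the flux condition needs attention.

In the coercivity estimate, $\mathbf v-\mathbf w$ is divergence free and so has zero flux. In the existence statement, $\mathbf u_D-\mathbf w$ has zero flux by compatibility.

For the bound $T\lesssim1/\mathcal C_2$, replace the smooth scalar function $v$ by the pair $(\mathbf v,0)$, where

$$\mathbf v(z)=v(z)\mathbf e_1-c\,(z-z_0),\qquad c=\frac1{d|\Omega|}\int_\Omega\partial_1v,\qquad z_0\in\Omega.$$

This field has zero flux. Since $|c|\lesssim\|v\|_X$, we have $\|\mathbf v\|_X\lesssim\|v\|_X$ and $\|v\|_{H^1(\partial\Omega)}\lesssim\|\mathbf v\|_{H^1(\partial\Omega)}+\|v\|_X$. The argument then proceeds unchanged. ∎

On a polygon, the velocity exponents of all finite-energy corner modes have real part greater than $1/2$ [17]. The re-entrant singularities and Moffatt eddies used as knowledge-based functions in [2] therefore belong to $\mathcal X$ once the pressure is normalized.

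## 4. Dependence on the domain

### 4.1. Polygons and polytopes

**Proposition 4.1.** *Suppose that in every chart $D^2\gamma$ is a measure satisfying $|D^2\gamma|(\operatorname{int}Q)\le A\,\ell_Q^{\,d-2}$ for all $Q\in\mathcal D$. Then $\mathcal K\lesssim\log(2+A)$. In particular:*

1. *$\mathcal K\lesssim\log N$ if $\partial\Omega$ is a union of $N$ convex polytopes of dimension $d-1$.*
2. *$\mathcal K\lesssim\log\big(2+\sum_i|\pi-\alpha_i|\big)$ for a polygon with interior angles $\alpha_i$.*
3. *$\mathcal K\lesssim1$ if $\Omega$ is convex.*

*Proof.* Let $n_j(Q)$ be the sum of $\mu_R$ over the cubes $R\subseteq Q$ with $\ell_R=2^{-j}\ell_Q$. The Poincaré inequality in $BV$ gives

$$\mu_R\le V(R)\le2L\int_R|b-\langle b\rangle_R|\lesssim\ell_R\,|D^2\gamma|(\operatorname{int}R).$$

We therefore have the two bounds

$$n_j(Q)\lesssim A2^{-j}|Q|,\qquad \sum_{j\ge0}n_j(Q)=V(Q)\le L^2|Q|.$$

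Set $\theta_j=\max\{1,(2^j/(2+A))^{1/2}\}$. Then $\sum_j\theta_j^{-1}\lesssim\log(2+A)$. Using the second bound where $\theta_j=1$ and the first elsewhere gives $\sum_j\theta_jn_j(Q)\lesssim|Q|$. By Cauchy–Schwarz over the ancestors of each $R$,

$$\sum_R\mu_R\Big(\sum_{Q\supseteq R}a_Q\Big)^2\le\Big(\sum_j\theta_j^{-1}\Big)\sum_Qa_Q^2\sum_j\theta_jn_j(Q)\lesssim\log(2+A)\sum_Q|Q|a_Q^2.$$

Lemma 2.2 gives the first assertion.

In case 1, on almost every line parallel to a coordinate axis, $b$ is a step function with at most $2N$ jumps. Hence $A\lesssim N$. In case 2, the total variation of $b$ is at most $(1+L^2)\sum_i|\pi-\alpha_i|$. In case 3, $\gamma$ is convex, so $|D^2\gamma|\lesssim\Delta\gamma$ as measures, and the divergence theorem gives $A\lesssim1$. ∎

**Example 4.2.** The logarithm cannot be removed. Let

$$\Omega_J=\Big\{(x,y):0<x<1,\ \tfrac12\operatorname{dist}(x,2^{-J}\mathbb Z)<y<1\Big\}.$$

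These polygons have $N\asymp2^J$ sides and uniformly bounded Lipschitz character. After a fixed dyadic dilation, a chart on the lower side has $\gamma(x)=\frac12\operatorname{dist}(x,2^{-J'}\mathbb Z)$ with $J'=J-O(1)$.

For every cube with $\ell_R\ge2^{-J'}$ we have $V(R)=|R|/4$. Taking $Q=Q_0$ in (2.2) gives $\kappa\ge(J'+1)/4$. Thus $\mathcal K(\Omega_J)\asymp\log N$.

For the Poisson equation on polytopes of bounded Lipschitz character, the choice $\delta=1/\log N$ therefore gives

$$\eta(v)\lesssim\|u-v\|_X\lesssim\sqrt{\log N}\;\eta(v).$$

No choice of $\delta$ narrows the order of this gap on $\Omega_J$.

### 4.2. Domains of class $C^1$

**Proposition 4.3.** *In every chart,*

$$\frac14\sup_{k\ge0}\,(k+1)\sum_{R\in\mathcal D_k}V(R)\;\le\;\kappa(\gamma)\;\le\;2\sup_{k\ge0}\,(k+1)\max_{R\in\mathcal D_k}\frac{V(R)}{|R|}.\tag{4.1}$$

*Consequently, if $\omega$ is a concave modulus of continuity, then $\mathcal K$ is finite for all $C^{1,\omega}$ domains if and only if $\omega(t)=O(|\log t|^{-1/2})$ as $t\to0$.*

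*Proof.* For the lower bound, test (2.3) with $a_Q=1$ on $\mathcal D_0\cup\dots\cup\mathcal D_k$ and $a_Q=0$ elsewhere. The left side is at least $(k+1)^2\sum_{R\in\mathcal D_k}V(R)$, and the right side is $(k+1)\mathcal H$. Now use $\mathcal H\le4\kappa$.

For the upper bound, suppose that $V(R)\le A|R|/(k+1)$ for all $k$ and all $R\in\mathcal D_k$. Cauchy–Schwarz gives

$$\sum_{R'\text{ child of }R}\frac{V(R')^2}{|R'|}\ge\frac{(V(R)-\mu_R)^2}{|R|}\ge\frac{V(R)^2}{|R|}-\frac{2A\mu_R}{k+1}.$$

Fix $Q\in\mathcal D_{k_0}$. For $k\ge k_0$, let $S_k$ and $\sigma_k$ be the sums of $V(R)^2/|R|$ and of $\mu_R$ over the cubes $R\in\mathcal D_k$ contained in $Q$. Then $S_k-S_{k+1}\le2A\sigma_k/(k+1)$, and $S_k\le AV(Q)/(k+1)\to0$. Hence

$$\sum_{k\ge k_0}S_k\le\sum_{k\ge k_0}\sum_{j\ge k}\frac{2A\sigma_j}{j+1}\le2A\,V(Q).$$

This proves (4.1). If $b$ has modulus $C\omega$, then $V(R)\le C^2\omega(\sqrt m\,\ell_R)^2|R|$, so the stated condition on $\omega$ is sufficient.

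If the condition fails, choose $k_1<k_2<\cdots$ with $k_i\,\omega(2^{-k_i})^2\ge8^i$. Let $\gamma$ depend only on $x_1$, with

$$\gamma'(x_1)=\sum_{i\ge1}c_i\cos(2\pi2^{k_i}x_1),\qquad c_i=2^{-i}\omega(2^{-k_i}).$$

By concavity, the $i$th term has modulus of continuity at most $2\pi\,2^{-i}\omega$. Thus $\gamma\in C^{1,\omega}$.

The $i$th cosine has mean zero on every cube of $\mathcal D_{k_i}$ and is orthogonal on $Q_0$ to the other cosines. Pairing with it gives $\sum_{R\in\mathcal D_{k_i}}V(R)\ge c_i^2/2$. By (4.1), $\kappa\ge2^i/8$ for every $i$. Any bounded $C^{1,\omega}$ domain having $\gamma$ as a chart therefore has $\mathcal K=\infty$. ∎

### 4.3. Endpoint regularity of the Dirichlet problem

The same constant governs the unweighted problem considered in [16]. For $f\in H^{-1/2}(\mathbb R^d)$, let $u_f\in H_0^1(\Omega)$ solve $-\Delta u_f=f$ in $\Omega$. Put

$$T_{3/2}=\sup_{v\ne0}\frac{\|v\|^2_{H^1(\partial\Omega)}}{\|v\|^2_{H^{3/2}(\Omega)}},\qquad S_{3/2}=\sup_{f\ne0}\frac{\|u_f\|^2_{H^{3/2}(\Omega)}}{\|f\|^2_{H^{-1/2}(\mathbb R^d)}}.$$

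**Theorem 4.4.** *We have $T_{3/2}\asymp1+S_{3/2}\asymp\mathcal K$. In particular, the following are equivalent:*

1. *$\mathcal K(\Omega)<\infty$.*
2. *Every function in $H^{3/2}(\Omega)$ has its trace in $H^1(\partial\Omega)$.*
3. *$u_f\in H^{3/2}(\Omega)$ for every $f\in H^{-1/2}(\mathbb R^d)$.*

*Proof.* We first show that $X$ and $H^{3/2}(\Omega)$ have the same traces. For $g\in Y$ localized to a chart, (3.6) gives

$$\sum_{\epsilon\in2^{\mathbb Z}}\big(\epsilon^{-1}\|g^1\|^2+\epsilon\|g^0\|_{H^1(\Omega)}^2\big)\lesssim\|g\|_Y^2.$$

Thus $Y$ embeds in the real interpolation space $(L^2,H^1)_{1/2,2}=H^{1/2}(\Omega)$. It follows that $X$ embeds in $H^{3/2}(\Omega)$, so $T\lesssim T_{3/2}$.

Conversely, extend $v\in H^{3/2}(\Omega)$ boundedly to $\mathbb R^d$, and take a Littlewood–Paley decomposition $v=\sum_{k\ge0}v_k$. Choose cutoffs $\chi_k$ that equal $1$ on $\partial\Omega$, vanish where $\rho\ge2^{-k}$, and satisfy $|D^j\chi_k|\lesssim2^{jk}$ for $j\le2$.

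The series $\tilde v=\sum_k\chi_kv_k$ converges in $H^1(\Omega)$, with norm $\lesssim\|v\|_{H^{3/2}}$, and it has the same trace as $v$. At a given point only the terms with $2^k<1/\rho$ contribute. Cauchy–Schwarz therefore gives

$$\int_\Omega\rho|D^2\tilde v|^2\lesssim\sum_k2^{-k}\|D^2(\chi_kv_k)\|^2\lesssim\sum_k2^{3k}\|v_k\|^2\lesssim\|v\|_{H^{3/2}}^2.$$

Hence $T_{3/2}\lesssim T$, and Theorem 2.4 yields $T_{3/2}\asymp\mathcal K$.

The link with $S_{3/2}$ is the one used in [16]. Given $f$, multiply it by a fixed cutoff equal to $1$ near $\overline\Omega$, and let $w$ be its Newtonian potential. Then $\|w\|_{H^{3/2}(\Omega)}\lesssim\|f\|_{H^{-1/2}}$, and $w-u_f$ is the harmonic extension of the trace of $w$. Theorem 3.1 gives $1+S_{3/2}\lesssim T_{3/2}$.

In the other direction, let $w\in C_c^\infty(\mathbb R^d)$ and $f=-\Delta w$. Theorem 3.1 gives

$$\|w\|_{H^1(\partial\Omega)}\lesssim\|w-u_f\|_{H^{3/2}(\Omega)}\lesssim\big(1+S_{3/2}^{1/2}\big)\|w\|_{H^{3/2}(\mathbb R^d)}.$$

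By density and extension, $T_{3/2}\lesssim1+S_{3/2}$. The equivalence of statements 1–3 now follows from the closed graph theorem. ∎

## 5. Conclusions

The $H^1$ boundary penalty adopted for convenience in [2] becomes exact when the interior residual is weighted by the distance to the boundary. In summary:

- On Lipschitz polygons and polytopes, the resulting Poisson and Stokes formulations are continuous and coercive. They involve only local integrals and admit all finite-energy corner modes without a tuned exponent.
- On a general Lipschitz domain, both stability constants are determined by $\mathcal K(\Omega)$. For polytopes of bounded Lipschitz character with $N$ faces, its worst-case order is $\log N$.
- The condition $\mathcal K(\Omega)<\infty$ is necessary and sufficient for endpoint $H^{3/2}$ regularity. It holds for all $C^{1,\omega}$ domains exactly when $\omega(t)=O(|\log t|^{-1/2})$.

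The formulations require boundary data in $H^1(\partial\Omega)$ and forcing in $L^2_\rho$, so they do not cover rougher solutions such as the example $r^{1/4}\sin\theta$ in [2]. Quadrature error and the behavior of training algorithms have not been considered here.
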